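\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sh}{\hat{s}}
\newcommand{\yh}{\hat{y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Slower than Steepest Descent:\\ The Worst-Case Complexity of L-BFGS with Exact Line-Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limited-memory BFGS method (L-BFGS), with its standard scaling, on smooth and strongly-convex functions with condition number $\kappa$. For every fixed memory $m\geq4$, we show that the worst-case iteration complexity of L-BFGS with exact line-search is $\Theta(\kappa^{3/2}\log(1/\epsilon))$. This is a factor $\sqrt\kappa$ worse than gradient descent and a factor $\kappa$ worse than accelerated methods. The lower bound is attained by infinitely differentiable functions, with the method started from an empty memory. The upper bound is independent of the dimension, is quadratic in $m$, and also holds for Wolfe line-searches. In contrast, we show that a single curvature pair gives the complexity $O(\kappa\log(1/\epsilon))$ under exact line-search, so storing more pairs makes the worst case polynomially worse. The lower bound extends to stochastic L-BFGS under interpolation, for every batch-size.
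\end{abstract}

\section{Introduction}
The main reason to use curvature information in optimization is to reduce the cost of ill-conditioning. On a smooth and strongly-convex function with condition number $\kappa$, gradient descent needs $\Theta(\kappa\log(1/\epsilon))$ iterations to reach relative accuracy $\epsilon$, even with exact line-search~\citep{deklerk2017}. Accelerated methods need $O(\sqrt\kappa\log(1/\epsilon))$~\citep{nesterov2018}. When the dimension is too large to store a Hessian, the usual way to exploit curvature is L-BFGS~\citep{nocedal1980,liu1989}. It builds an approximate inverse Hessian from the last $m$ steps and gradient differences, where $m$ is a small constant such as $5$ or $10$.

The guarantees for L-BFGS are much weaker than its reputation. \citet{liu1989} prove linear convergence by bounding the eigenvalues of the approximation, and the analyses of stochastic variants take the same route~\citep{mokhtari2015,moritz2016,gower2016,berahas2016}. These bounds are exponential in $m$, and some are also exponential in the dimension. They do not tell us whether the true worst case of L-BFGS is better than that of gradient descent, equal to it, or far worse.

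The same question arises for over-parameterized models. When a model interpolates its training data, stochastic gradient descent (SGD) converges at the deterministic rate, up to a growth constant~\citep{schmidt2013,vaswani2019}. \citet{meng2020} study stochastic second-order methods in this setting, with the aim of overcoming ill-conditioning. They prove that stochastic BFGS methods converge linearly with a constant batch-size, assuming that the eigenvalues of the approximation lie in an interval $[\lambda_1,\lambda_d]$. Their complexity is proportional to $\kappa(\lambda_d/\lambda_1)^2$, although L-BFGS clearly beats first-order methods in their experiments under interpolation. This gap is already present with full batches, which leads us to ask for the exact dependence of L-BFGS on the condition number.

\subsection{Contributions}
We analyze the textbook method, without damping, restarts or skipped updates. In Section~\ref{sec:upper}, we show that it needs $O(m^2\kappa^{3/2}\log(1/\epsilon))$ iterations with an exact or a Wolfe line-search. The proof does not bound the largest eigenvalue of the inverse Hessian approximation. It uses a single determinant inequality for the whole trajectory.

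Our main result, in Section~\ref{sec:lower}, is that the exponent $3/2$ is the right one for exact line-search. For every $m\geq4$, we construct functions on which L-BFGS needs $\Omega(\kappa^{3/2}\log(1/\epsilon))$ iterations. The two bounds match in both $\kappa$ and $\epsilon$, up to a factor that depends only on $m$.

Next, we show in Section~\ref{sec:one} that L-BFGS with $m=1$ and exact line-search converges at the rate $(1-1/\kappa)^T$. The loss of $\sqrt\kappa$ is therefore caused by the additional memory. Finally, Section~\ref{sec:stochastic} gives the consequence for stochastic L-BFGS under interpolation.

\section{Background}
\label{sec:background}
We minimize a function $f:\R^d\to\R$ that is $\mu$-strongly-convex and $L$-smooth. We write $\kappa=L/\mu$, let $w^*$ be the minimizer, and use $\norm{\cdot}$ for the Euclidean norm. With $g_k=\nabla f(w_k)$, L-BFGS takes the steps
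\begin{equation}
\label{eq:step}
w_{k+1}=w_k-\eta_k\B_kg_k,\qquad s_k=w_{k+1}-w_k,\qquad y_k=g_{k+1}-g_k,
\end{equation}
and stops if $g_k=0$. The BFGS update of a matrix $\A$ by a pair $(s,y)$ with $\ip sy>0$ is
\begin{equation}
\label{eq:update}
\A\mapsto V^\top\A V+\frac{ss^\top}{\ip sy},\qquad V=I-\frac{ys^\top}{\ip sy}.
\end{equation}
It does not change if $s$ and $y$ are multiplied by the same scalar. The matrix $\B_k$ is obtained by updating $\gamma_kI$ with the last $\min\{k,m\}$ pairs, oldest first. Here $\gamma_0>0$ is arbitrary, and the standard scaling is
\begin{equation*}
\gamma_k=\frac1{L_{k-1}},\qquad\text{where } L_k=\frac{\norm{y_k}^2}{\ip{s_k}{y_k}}\in[\mu,L].
\end{equation*}

We will use the \emph{two-loop recursion}~\citep{nocedal2006}. Suppose that $\B$ is obtained from $\A$ by updates with pairs $(s_j,y_j)$. The first loop starts from $q=g$ and, from the newest pair to the oldest, sets
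\begin{equation*}
\alpha_j=\ip{s_j}{q}/\ip{s_j}{y_j},\qquad q\leftarrow q-\alpha_jy_j.
\end{equation*}
The second loop starts from $r=\A q$ and, from the oldest pair to the newest, sets
\begin{equation*}
r\leftarrow r+\big(\alpha_j-\ip{y_j}{r}/\ip{s_j}{y_j}\big)s_j.
\end{equation*}
It ends with $r=\B g$. By \eqref{eq:update}, we also have
\begin{equation}
\label{eq:energy}
\ip g{\B g}=\ip q{\A q}+\sum_j\alpha_j^2\ip{s_j}{y_j}.
\end{equation}

An \emph{exact line-search} minimizes $f$ along the search direction, which is equivalent to $\ip{g_{k+1}}{s_k}=0$. A \emph{Wolfe line-search} with constants $0<c_1<c_2<1$ returns any $\eta_k>0$ such that
\begin{equation*}
f(w_{k+1})\leq f(w_k)+c_1\ip{g_k}{s_k}\qquad\text{and}\qquad\ip{g_{k+1}}{s_k}\geq c_2\ip{g_k}{s_k}.
\end{equation*}

\section{Worst-Case Complexity of L-BFGS}
We first give the upper bound (Section~\ref{sec:upper}) and then show that it is attained (Section~\ref{sec:lower}).

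\subsection{Global convergence}
\label{sec:upper}
The following rate holds from the first iteration, in every dimension.

\begin{theorem}[Global linear convergence]
\label{thm:upper}
Suppose that $f$ is (a) $\mu$-strongly-convex and (b) $L$-smooth. For every $w_0$ and $T$, the iterates of L-BFGS with (i) memory $m\geq1$ and (ii) an exact or Wolfe line-search satisfy
\begin{equation*}
f(w_T)-f(w^*)\leq\Big(1-\frac{c}{6(m+1)^2\kappa^{3/2}}\Big)^T\big(f(w_0)-f(w^*)\big),
\end{equation*}
where $c=1/2$ for exact line-search and $c=c_1(1-c_2)$ for a Wolfe line-search.
\end{theorem}

We prove this in Appendix~\ref{app:upper}. An iteration can make very little progress when $\B_k$ has a large eigenvalue along the search direction. The proof shows that this cannot happen often: the outputs of the two-loop recursion over $T$ iterations form the columns of a $T\times T$ matrix with determinant one, so these columns cannot all be short.

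\subsection{A matching lower bound}
\label{sec:lower}
One might expect a better analysis to replace $\kappa^{3/2}$ by $\kappa$. The next theorem rules this out.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $m\geq4$ there are constants $C_m,\kappa_m$ with the following property. Let $\kappa\geq\kappa_m$, $T\geq1$ and $d=2\lceil T/m\rceil+3$. There is an infinitely differentiable $f:\R^d\to\R$ that is (a) $\mu$-strongly-convex and (b) $L$-smooth with $L/\mu=\kappa$, and a point $w_0$, such that the iterates of L-BFGS with (i) memory $m$ and (ii) exact line-search satisfy
\begin{equation*}
f(w_k)-f(w^*)\geq\frac23\Big(1-\frac{C_m}{\kappa^{3/2}}\Big)^k\big(f(w_0)-f(w^*)\big)>0\qquad\text{for all }k\leq T.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We prescribe the iterates and their gradients, and then show that a strongly-convex function fits them. To describe the trajectory, take $\mu\approx\delta^2$ and $L\approx\delta^{-2}$ for a small $\delta$. The minimizer is at distance $\delta^{-3}$, the suboptimality is about $\delta^{-4}$, and the gradient is dominated by a slowly changing vector $p$ of norm $\delta^{-1}$.

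The iterations come in cycles of length $m$. Each cycle contains one very short step, whose gradient difference is almost parallel to $p$. While this pair is in memory, L-BFGS treats $p$ as a direction of curvature about $L$ and barely moves along it. It spends the other $m-1$ steps walking along a polygon in a new plane. Each of these steps ends at an exact minimizer on its line, but lowers $f$ by only about $\delta^2$. Just before the short pair is dropped, it produces the direction for the next short step, so the pattern renews itself. Halving the suboptimality takes about $\delta^{-6}\approx\kappa^{3/2}$ cycles.

\begin{corollary}
\label{cor:tight}
Fix $m\geq4$. For $\kappa\geq\kappa_m$ and $\epsilon\in(0,1/2]$, the worst-case number of iterations that L-BFGS with exact line-search needs to reach $f(w_k)-f(w^*)\leq\epsilon\,(f(w_0)-f(w^*))$ is $\Theta(\kappa^{3/2}\log(1/\epsilon))$. The worst case is over all dimensions, functions and starting points, and the constants depend only on $m$.
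\end{corollary}

The hard functions are high-dimensional and finely tuned, so the corollary does not describe typical behaviour. It shows that smoothness and strong-convexity alone cannot explain the practical success of the method. We do not determine the optimal dependence on $m$. Moreover, for fixed $c_1$ and large $\kappa$, the steps in our construction violate the first Wolfe condition. For Wolfe line-searches we therefore prove only the upper bound.

\section{L-BFGS with One Pair}
\label{sec:one}
The construction needs the short pair to stay in memory while other steps are taken. If only one pair is stored, the slowdown disappears.

\begin{theorem}
\label{thm:one}
Under assumptions (a) and (b) of Theorem~\ref{thm:upper}, the iterates of L-BFGS with (i) memory $m=1$ and (ii) exact line-search satisfy
\begin{equation*}
f(w_T)-f(w^*)\leq\Big(1-\frac1\kappa\Big)^T\big(f(w_0)-f(w^*)\big).
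\end{equation*}
\end{theorem}

We prove this in Appendix~\ref{app:one}. In this case the method coincides with the Polak--Ribi\`ere--Polyak conjugate gradient method. For that method, the one-step bound of \citet{dasgupta2023} gives the complexity $O(\kappa^2\log(1/\epsilon))$.

\section{Stochastic L-BFGS under Interpolation}
\label{sec:stochastic}
Now let $f$ be an average of components $f_i$. Interpolation means that $\nabla f_i(w^*)=0$ for all $i$. The strong growth condition (SGC) with constant $\rho$ means that $\mathbb E_i\norm{\nabla f_i(w)}^2\leq\rho\norm{\nabla f(w)}^2$ for all $w$. Stochastic L-BFGS computes the gradient, the step-size and the gradient difference from a mini-batch. Taking every $f_i$ equal to the function in Theorem~\ref{thm:lower} immediately gives the following.

\begin{corollary}
For every $m\geq4$, every number of components and every batch-size schedule, the lower bound of Theorem~\ref{thm:lower} holds for stochastic L-BFGS with exact line-search on the mini-batch. The finite sum satisfies interpolation and the SGC with $\rho=1$.
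\end{corollary}

Under the SGC, SGD has complexity $O(\rho\kappa\log(1/\epsilon))$~\citep{vaswani2019}. Thus neither interpolation nor growing batches can give this version of L-BFGS the guarantee of SGD. The corollary does not cover the constant step-size analyzed by \citet{meng2020}.

\section{Related Work}
The classical analyses of BFGS control the trace and determinant of the Hessian approximation~\citep{powell1976,byrd1989}. Closest to our upper bound is the work of \citet{jin2024exact,jin2024wolfe} on full-memory BFGS. With the initial Hessian approximation $LI$, they obtain the complexity $O(\kappa^{3/2}\log(1/\epsilon))$ for exact line-search and $O(\kappa\log(1/\epsilon))$ for a Wolfe line-search. We follow them in bounding the geometric mean of the relative decreases. They also identified the factor $\sqrt\kappa$ that can be lost in the decrease of an exact step. Their potential function follows a single sequence of matrices, so it does not apply when pairs are dropped and the scaling changes. \citet{ding2026} study full-memory BFGS without strong-convexity. For L-BFGS, \citet{mannel2024} and \citet{li2026} obtain guarantees by adding safeguards to the method.

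Negative results for BFGS-type methods have mostly concerned other function classes. \citet{powell1984}, \citet{dai2002}, \citet{mascarenhas2004} and \citet{diao2026} give non-convex functions on which such methods fail to converge. The idea of designing a cyclic trajectory first and fitting a function afterwards comes from this line of work. To fit a strongly-convex function, we use the theorem of \citet{taylor2017}. \citet{asl2018} show that scaled L-BFGS with one pair and an inexact line-search can fail on a non-smooth convex function. We are not aware of a published result that determines the worst-case exponent of $\kappa$ for L-BFGS.

\section{Conclusion}
We showed that L-BFGS with exact line-search has worst-case complexity $\Theta(\kappa^{3/2}\log(1/\epsilon))$ for every fixed memory $m\geq4$, whereas one pair suffices for the rate of gradient descent. Our results leave open the memories $m=2$ and $m=3$, and whether the exponent $3/2$ is attained by Wolfe steps with fixed constants. It would also be useful to find a natural assumption, stronger than smoothness, that excludes our construction and accounts for the speed of L-BFGS in practice.

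\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We may assume that $g_k\neq0$ for all $k<T$. Define
\begin{equation*}
\sh_k=\frac{s_k}{\sqrt{\ip{s_k}{y_k}}},\quad
\yh_k=\frac{y_k}{\sqrt{\ip{s_k}{y_k}}},\quad
\psi_k=\ip{\sh_k}{\B_k^{-1}\sh_k},\quad
R_k=\frac{f(w_k)-f(w_{k+1})}{f(w_k)-f(w^*)}.
\end{equation*}
Then $\ip{\sh_k}{\yh_k}=1$ and $\norm{\yh_k}^2=L_k$. Since $s_k$ is parallel to $\B_kg_k$,
\begin{equation}
\label{eq:psi}
\ip{g_k}{\sh_k}^2=\psi_k\ip{g_k}{\B_kg_k}.
\end{equation}
Two applications of the AM--GM inequality give
\begin{equation}
\label{eq:amgm}
\frac{f(w_T)-f(w^*)}{f(w_0)-f(w^*)}=\prod_{k<T}(1-R_k)\leq\bigg(1-\Big(\prod_{k<T}R_k\Big)^{1/T}\bigg)^T.
\end{equation}
A change in $\gamma_0$ can be absorbed in $\eta_0$ without changing the iterates. For the analysis we therefore set $\gamma_0=1/L_{T-1}$, so that $(\gamma_k)_{k<T}$ is a permutation of $(1/L_k)_{k<T}$.

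\begin{proof}
Let $\Lambda=\sqrt{\mu L}$ and $\chi_k=L_k/\Lambda+\Lambda/L_k\in[2,2\sqrt\kappa]$. We first show that
\begin{equation}
\label{eq:decrease}
f(w_k)-f(w_{k+1})\geq\frac{c\,\chi_k}{2\sqrt\kappa}\ip{g_k}{\sh_k}^2.
\end{equation}
A Wolfe step has $\ip{s_k}{y_k}\geq(1-c_2)|\ip{g_k}{s_k}|$. Its decrease is thus at least $c_1(1-c_2)\ip{g_k}{\sh_k}^2$, which gives \eqref{eq:decrease}. An exact step has $\ip{g_{k+1}}{s_k}=0$ and $\ip{g_k}{\sh_k}^2=\ip{s_k}{y_k}$. Smoothness and strong-convexity then imply
\begin{equation}
\label{eq:exact}
f(w_k)-f(w_{k+1})\geq\max\Big\{\frac{\norm{y_k}^2}{2L},\frac\mu2\norm{s_k}^2\Big\}\geq\frac{\ip{s_k}{y_k}}4\Big(\frac{L_k}L+\frac\mu{L_k}\Big),
\end{equation}
where we used $\norm{s_k}^2\geq\ip{s_k}{y_k}/L_k$. This is \eqref{eq:decrease} with $c=1/2$.

The update \eqref{eq:update} changes $\A^{-1}$ by adding $\yh\yh^\top$ and subtracting a positive semidefinite matrix. Hence $\B_k^{-1}\preceq(m+1)LI$. Combining this with \eqref{eq:psi}, \eqref{eq:decrease} and $\norm{g_k}^2\geq2\mu(f(w_k)-f(w^*))$ gives
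\begin{equation*}
R_k\geq\frac{c\,\chi_k\psi_k}{(m+1)\kappa^{3/2}}.
\end{equation*}
Finally, $(1+L_k/\Lambda)(1+(m+1)\Lambda/L_k)\leq(m+1)(2+\chi_k)\leq2(m+1)\chi_k$. Lemma~\ref{lem:det} in Appendix~\ref{app:common} therefore shows that $\prod_{k<T}6(m+1)\chi_k\psi_k\geq1$. Substituting into \eqref{eq:amgm} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Let $n=m-1\geq3$. We use a parameter $\theta>0$, taken sufficiently small in terms of $m$, and an arbitrary $\delta\in(0,\theta^2]$. The constants in $O(\cdot)$ depend only on $m$. Set
\begin{equation*}
\mu=\theta\delta^2,\quad L=\theta^{-3}\delta^{-2},\quad F(x)=\tfrac12\delta^2\norm x^2,\quad F_0=\tfrac12\delta^{-4},\quad\varrho=\sqrt{1-2\delta^6}.
\end{equation*}
We construct points and vectors $g_k$ such that every step is a positive multiple of $-\B_kg_k$ and $\ip{g_{k+1}}{s_k}=0$. Subject to these two rules, we may choose each step length and each new gradient. If a strongly-convex function has these gradients at these points, then L-BFGS with exact line-search visits exactly these points. Sections~\ref{app:polygon} to~\ref{app:cycle} construct the sequence, and Section~\ref{app:fit} fits the function.

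\subsection{A polygon}
\label{app:polygon}
Fix angles $0=\phi_1<\phi_2<\dots<\phi_{n+1}=180^\circ$ with $\phi_2=90^\circ$. In $\R^2$, define the unit vectors
\begin{equation*}
\nu_k=(\cos\phi_k,\sin\phi_k),\qquad\sigma_k=(-\sin\phi_{k+1},\cos\phi_{k+1}),\qquad u=\nu_{n+1}.
\end{equation*}
Then $\ip{\nu_i}{\sigma_k}=\sin(\phi_i-\phi_{k+1})$. Since $n\geq3$, both $\ip{\nu_{k-1}}{\sigma_k}$ and $\ip{\nu_k}{\sigma_k}$ are negative for $2\leq k\leq n$. We can therefore choose positive multiples $h_k$ of $\nu_k$, for $1\leq k\leq n$, such that
\begin{equation*}
\ip{h_k-h_{k-1}}{\sigma_k}=0\qquad(2\leq k\leq n).
\end{equation*}
Let $\Delta_k=-\ip{h_k}{\sigma_k}>0$, and scale all the $h_k$ so that $\Delta_n=1$. Let $G=-\sum_{k<n}\ip{h_1}{\sigma_k}>0$. We record the following signs:
\begin{equation}
\label{eq:signs}
\begin{gathered}
\ip{h_i}{\sigma_k}\leq0\ \ (i\leq k),\qquad\ip{h_{k+1}}{\sigma_k}=0,\qquad\ip{h_i}{\sigma_k}>0\ \ (i\geq k+2),\\
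\ip{h_1}{\sigma_n}=\ip u{\sigma_n}=0,\qquad\ip u{\sigma_k}>0\ \ (k<n),\qquad\ip{\sigma_n}{\sigma_k}\geq0.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:polygon}
Let $\mathbf P_k$ be obtained from $\gamma I_2$ by updates with the pairs $(\sigma_j,h_{j+1}-h_j)$, $1\leq j<k$. If $\gamma>0$, or if $\gamma=0$ and $k=n$, then $\mathbf P_kh_k$ is a negative multiple of $\sigma_k$.
\end{lemma}
\begin{proof}
For $k=1$, use $\sigma_1=-\nu_1$. For $k\geq2$, we have $\mathbf P_k(h_k-h_{k-1})=\sigma_{k-1}\perp h_k$. Thus $\mathbf P_kh_k$ is orthogonal to $h_k-h_{k-1}$, and so it is parallel to $\sigma_k$. The sign follows from $\ip{h_k}{\mathbf P_kh_k}>0$. When $\gamma=0$, this positivity follows from \eqref{eq:energy}, since $\alpha_{n-1}=0$ and $\alpha_{n-2}=\ip{h_n}{\sigma_{n-2}}/\Delta_{n-2}>0$.
\end{proof}

\subsection{The state at the start of a cycle}
\label{app:state}
The space is the orthogonal sum of a line, with unit vector $e$, and planes $\Pi_0,\Pi_1,\dots$. Each plane contains a copy of the vectors above, which we mark by a superscript when needed.

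After three initial steps, the sequence consists of cycles $t=1,2,\dots$ of $m$ steps each. We number the points within a cycle as follows:
\begin{equation*}
x_1\xrightarrow{\ s_1\ }x_2\longrightarrow\cdots\xrightarrow{\ s_{n-1}\ }x_n\xrightarrow{\ s_*\ }x_*\xrightarrow{\ s_n\ }x_{n+1}.
\end{equation*}
The gradients are $g_1,\dots,g_n,g_*,g_{n+1}$, and $x_{n+1}$ starts the next cycle. We call $s_*$ the \emph{short} step and the others \emph{long} steps. In the \emph{units of cycle $t$}, points and gradients are divided by $\varrho^{t-1}$, and function values by $\varrho^{2(t-1)}$. This does not affect the L-BFGS matrices.

Fix a cycle $t$ and work in its units. Write
\begin{equation*}
\Pi=\Pi_t,\qquad p=\delta^2x_1,\qquad z=\sigma_n^{(t-1)}.
\end{equation*}
Unmarked vectors $h_k,\sigma_k,u$ lie in $\Pi$. We will have $\ip e{x_1}>0$. Hence every $x$ in the span of $e,\Pi_0,\dots,\Pi_t$ has a unique decomposition, which defines a norm:
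\begin{equation*}
x=\xi(x)\,\delta^2p+\sum_{j\leq t}x^{[j]}\quad\text{with }x^{[j]}\in\Pi_j,\qquad\norm x_t=|\xi(x)|+\sum_{j\leq t}2^{t-j}\big\|x^{[j]}\big\|.
\end{equation*}
A vector written as $O(c)$ is one with $\norm\cdot_t=O(c)$. We maintain the following invariants, where $C_0\geq3$ is a constant that depends only on the polygon.
\begin{enumerate}[label=(I\arabic*)]
\item We have $\ip e{x_1}>0$ and $g_1=\pi+h_1$. The vector $\pi$, the point $x_1$, and all earlier points and gradients lie in the span of $e,\Pi_0,\dots,\Pi_{t-1}$. The last two pairs are, in order, a positive multiple of $(\theta^2a,\pi)$ and $\Gamma(\sh,\yh)$, where
\begin{equation*}
\Gamma>0,\qquad\ip\pi a=\ip\sh\yh=1,\qquad\ip\pi\sh=0.
\end{equation*}
\item $\norm{\pi-p}_t\leq200$, $\ \norm\sh_t\leq3$, and $\norm\yh+\delta\norm\yh_t\leq C_0$.
\item Let $b=a-\ip\yh a\sh$ and $v=\sh/\Gamma$. Then $\norm{b+z}_t\leq1/4$. Moreover, $\norm{v-z}_t\leq\theta$ if $t\geq2$, and $\norm v_t\leq\theta$ if $t=1$.
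\item $|F(x_1+Gv)-F_0|\leq\theta^2$. Each earlier cycle has total length at most $n+G+1$ in its own units.
\end{enumerate}
By (I4), $\norm{x_1}=\delta^{-3}+O(1)$, so $\delta^2\norm p^2=1+O(\delta^3)$. The projection of the iterate on $\Pi_j$ is zero when cycle $\max\{j,1\}$ starts (see Section~\ref{app:start} for $j=0$). By (I4), the projection of $x_1$ on $\Pi_j$ thus has norm $O((t-j)\varrho^{j-t})=O(2^{t-j})$. It follows that
\begin{equation}
\label{eq:pairing}
\norm x\leq\norm x_t,\qquad\ip px=\xi(x)+O(\delta^2)\norm x_t.
\end{equation}
In particular, although $p$ and $\pi$ are long, their inner products with $x$ are $O(\norm x_t)$.

\subsection{The first three steps}
\label{app:start}
Here $z=\sigma_n^{(0)}$ and $u=u^{(0)}$ form an orthonormal basis of $\Pi_0$. The first cycle starts at $w_3=\delta^{-3}e$, so that $p=e/\delta$. Set $\pi=p-z$, $a=-z$ and $\Gamma=2\delta^{-2}$. We assign the gradients
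\begin{equation*}
\Gamma\delta(z+\delta u),\qquad\Gamma(\delta z-u),\qquad\Gamma(e-u),\qquad\pi+h_1^{(1)}
\end{equation*}
to $w_0,w_1,w_2,w_3$, and define $w_0,w_1,w_2$ through the following steps.

The first step is $-(\Gamma/\delta)(z+\delta u)$, along the negative gradient. Its gradient difference is $-\Gamma(1+\delta^2)u$. As in Lemma~\ref{lem:polygon}, the next search direction lies in $\Pi_0$ and is orthogonal to this difference. We may therefore take the second step to be $-\theta^2\Gamma\delta z$. Its pair is $\Gamma\delta(\theta^2a,\pi)$, and we also call this step short.

The third step has $\gamma=\theta^2/\norm\pi^2\leq\theta^2\delta^2$. The first loop has coefficients $0$ and $1/(1+\delta^2)$, and ends at $q=\Gamma e$. The second loop returns
\begin{equation*}
\Gamma\Big(\gamma(e+z/\delta)-\frac u{1+\delta^2}\Big),
\end{equation*}
which is orthogonal to $\pi$. We choose the length so that the inner product of the step with the current gradient is $-\Gamma^2$. Since $\norm e_1=1/\delta$, the resulting pair is $\Gamma(\sh,\yh)$ with
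\begin{equation*}
\sh=u+O(\delta),\qquad\yh=u-e+(\pi+h_1^{(1)})/\Gamma.
\end{equation*}
Each of the three steps is orthogonal to the next gradient. We have $v=O(\delta^2)$ and $b=-z-v$, so (I1)--(I4) hold for $t=1$.

\subsection{One cycle}
\label{app:cycle}
Assume (I1)--(I4). We construct cycle $t$ and verify the invariants for cycle $t+1$.

\paragraph{The first $n-1$ steps.}
During these steps and the short step, both pairs in (I1) are in memory. For the current scaling $\gamma$, let $\A$ be the result of updating $\gamma I$ with the stored pairs up to and including these two. All vectors in these pairs are orthogonal to $\Pi$, except that $\ip\yh x=\ip{h_1}x/\Gamma$ for $x\in\Pi$. Whatever the older pairs are, \eqref{eq:update} therefore gives
\begin{equation}
\label{eq:clean}
\A\pi=\theta^2b,\qquad\A x=\gamma\big(x-\ip{h_1}xv\big)\quad(x\in\Pi).
\end{equation}
For $(c,x)\in\R\times\Pi$, define $J(c,x)=cb+x-\ip{h_1}xv$. By (I1),
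\begin{equation*}
\ip{c'\pi+x'}{J(c,x)}=c'c+\ip{x'}x\qquad(x'\in\Pi).
\end{equation*}
So as long as the gradients lie in $\pi+\Pi$, the steps lie in the range of $J$. In these coordinates, the two-loop recursion is that of a three-dimensional problem with initial matrix $\operatorname{diag}(\theta^2,\gamma,\gamma)$.

For $k\leq n-1$, choose the step length so that $\ip{g_k}{s_k}=-\Delta_k$. For $k\leq n-2$, set
\begin{equation*}
g_{k+1}=\pi+h_{k+1}+\lambda_kh_k,
\end{equation*}
where $\lambda_k$ is determined by $\ip{g_{k+1}}{s_k}=0$. The three-dimensional coordinates of these vectors are rational functions of $\theta^2$ and of the first scaling $\norm\yh^{-2}\in[C_0^{-2},9]$. At $\theta=0$, Lemma~\ref{lem:polygon} shows that they reproduce the polygon and that no denominator vanishes. By compactness of the interval, $\lambda_k=O(\theta^2)$ and
\begin{equation}
\label{eq:long}
s_k=\sigma_k-\ip{h_1}{\sigma_k}v+O(\theta^2),\qquad\ip\pi{s_k}=O(\theta^2)\qquad(k\leq n-1).
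\end{equation}
The next gradient has one additional term:
\begin{equation*}
g_n=\pi+h_n+\lambda_{n-1}h_{n-1}-\delta z.
\end{equation*}
Again $\lambda_{n-1}=O(\theta^2)$ is determined by $\ip{g_n}{s_{n-1}}=0$. For $i,j\leq n-1$, the numbers $\ip{s_i}{y_j}$, $\ip{s_i}{g_n}$ and $\norm{y_j}$ are within $O(\theta^2)$ of their values for the polygon.

\paragraph{The short step.}
The memory now consists of exactly the two pairs in (I1) and the $n-1$ new pairs. The scaling $\gamma$ is within $O(\theta^2)$ of the constant $\Delta_{n-1}/\norm{h_n-h_{n-1}}^2$. By \eqref{eq:update},
\begin{equation*}
\A=\gamma W^\top W+\theta^2bb^\top+\sh\sh^\top,\qquad W=I-\yh\sh^\top-\pi b^\top.
\end{equation*}
Define $c=-\ip bz$ and $\zeta=\delta^2p-b$. Then $\zeta\perp\Pi$, and (I3) gives
\begin{equation}
\label{eq:zeta}
|c-1|\leq\tfrac18+O(\delta),\qquad\ip z\zeta=c+O(\delta),\qquad|\xi(\zeta)-1|\leq\tfrac14,\qquad\norm\zeta_t\leq\tfrac{13}4.
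\end{equation}
We have $Wz=z-\ip\sh z\yh+c\pi$. By (I2),
\begin{equation*}
\delta^2Wz=c\,\delta^2p+O(\delta),\qquad\delta^2\ip\yh{Wz}=O(\delta),\qquad\delta^2\ip\pi{Wz}=c+O(\delta).
\end{equation*}
Consequently,
\begin{equation}
\label{eq:Az}
\delta^2\A z=\gamma c\,\zeta+O(\delta).
\end{equation}

Run the first loop on $g_n$ through the $n-1$ new pairs. We have $\alpha_{n-1}=0$, and $y_k\in\Pi$ for $k\leq n-2$. The loop therefore ends at $\pi+x-\delta z$ for some $x\in\Pi$. The vector $x$ and the coefficients $\alpha_k$ are within $O(\theta^2)$ of their values for the polygon. By \eqref{eq:clean} and \eqref{eq:Az}, the second loop starts at $-(\gamma c/\delta)\zeta+O(1)$. Each of its updates adds $O(1)$, because $\ip{y_k}\zeta=O(\delta)$ for $k\leq n-1$. Hence the current L-BFGS matrix $\B$ satisfies
\begin{equation*}
-\B g_n=\frac{\gamma c}\delta\,\zeta',\qquad\zeta'=\zeta+O(\delta).
\end{equation*}
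Moreover, \eqref{eq:energy}, \eqref{eq:clean} and \eqref{eq:Az} give
\begin{equation}
\label{eq:gBg}
0<\ip{g_n}{\B g_n}\leq3\big(\theta^2+\gamma\norm x^2+\gamma c^2\big)+\sum_{k<n}\alpha_k^2\Delta_k+O(\delta).
\end{equation}

For a number $\tau\in[-\theta,\theta]$ to be chosen below, define
\begin{equation*}
\pi'=p+u+\tau\sigma_n+40z,\qquad a'=\frac{\zeta'}{\ip{\pi'}{\zeta'}},\qquad\beta=-\ip{g_n}{a'}.
\end{equation*}
By \eqref{eq:pairing} and \eqref{eq:zeta}, $\ip{\pi'}{\zeta'}=\xi(\zeta)+40c+O(\delta)\in[35,47]$. Together with \eqref{eq:gBg}, this gives
\begin{equation}
\label{eq:a}
\norm{a'}_t\leq\tfrac1{10},\qquad\xi(a')\geq\tfrac1{70},\qquad0<\beta=\frac{\delta\ip{g_n}{\B g_n}}{\gamma c\ip{\pi'}{\zeta'}}\leq C_1\delta.
\end{equation}
For small $\theta$, the constant $C_1$ depends only on the polygon and not on $C_0$, since $C_0$ enters \eqref{eq:gBg} only through terms of size $O(\theta^2)$. We take
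\begin{equation*}
s_*=\theta^2\varrho^2\beta a',\qquad g_*=g_n+\beta\pi'.
\end{equation*}
This step is a positive multiple of $-\B g_n$. It is orthogonal to $g_*$ because $\ip{\pi'}{a'}=1$.

\paragraph{The last step.}
The pair $(\theta^2a,\pi)$ has now been dropped, and the scaling is $\gamma=\theta^2\varrho^2/\norm{\pi'}^2=O(\theta^2\delta^2)$. Run the first loop on $g_*$.
\begin{itemize}
\item The coefficient of the short pair is zero.
\item The coefficients of pairs $n-1,\dots,1$ are within $O(\theta^2)$ of those for $h_n$ in the polygon, because $\beta\ip{\pi'}{s_k}=O(\delta)$.
\item The coefficient of $(\sh,\yh)$ is $O(\delta)$, because $\sh$ is orthogonal to $\pi$ and to $\Pi$.
\end{itemize}
The loop ends at a vector $q=O(\delta^{-2})$, so $\gamma q=O(\theta^2)$. After the pair $(\sh,\yh)$, the second loop still holds a vector $O(\theta^2)$. Over pairs $1,\dots,n-1$, its coefficients are therefore within $O(\theta^2)$ of those for the polygon with $\gamma=0$. By Lemma~\ref{lem:polygon}, \eqref{eq:long} and $\ip{h_1}{\sigma_n}=0$, it then holds a negative multiple of a vector $\sigma'=\sigma_n+O(\theta^2)$.

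The last update replaces $\sigma'$ by $\sigma'-\ip{\pi'}{\sigma'}a'$. Here $\ip{\pi'}{\sigma'}=\tau+O(\theta^2)$, while $\ip{g_*}{\sigma'}=-1+O(\theta^2)$ and $\ip{g_*}{a'}=0$. Choosing the length so that $\ip{g_*}{s_n}=-\varrho^2$, we obtain
\begin{equation}
\label{eq:last}
s_n=\sigma_n-\tau a'+O(\theta^2),\qquad\ip{\pi'}{s_n}=0.
\end{equation}
We set $g_{n+1}=\pi'+\varrho h_1^{(t+1)}$, which is orthogonal to $s_n$.

\paragraph{Choosing $\tau$.}
By \eqref{eq:long} and the definition of $G$,
\begin{equation*}
x_{n+1}+Gs_n=(x_1+Gv)+\sum_{k<n}\sigma_k+(1+G)s_n+O(\theta^2).
\end{equation*}
Since $\nabla F(x_1)=p$, it follows from (I4), \eqref{eq:pairing} and \eqref{eq:last} that
\begin{equation*}
F(x_{n+1}+Gs_n)-\varrho^2F_0=-(1+G)\,\xi(a')\,\tau+O(\theta^2).
\end{equation*}
The left side is continuous in $\tau$. By \eqref{eq:a}, it changes sign on $[-\theta,\theta]$. We let $\tau$ be a zero. Then $\tau=O(\theta^2)$, and so $s_n=\sigma_n+O(\theta^2)$.

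\paragraph{The invariants for the next cycle.}
The cycle has total length $n+G+O(\theta)$ or less. With $\xi_t=\xi(x_{n+1}-x_1)=O(\theta)$,
\begin{equation}
\label{eq:shift}
x_{n+1}=(1+\delta^4\xi_t)\,x_1+\sum_{j\leq t}(x_{n+1}-x_1)^{[j]}.
\end{equation}
Thus $\ip e{x_{n+1}}>0$ and $\norm{\delta^2p}_{t+1}\leq2$. The latter bound implies $\norm\cdot_{t+1}\leq2\norm\cdot_t$. In the units of cycle $t+1$, the new state is
\begin{equation*}
\pi^+=\pi'/\varrho,\qquad a^+=\varrho a',\qquad(\sh^+,\yh^+)=(s_n,y_n)/\varrho,\qquad\Gamma^+=1,\qquad z^+=\sigma_n.
\end{equation*}
Conditions (I1) and (I4) hold by construction.

Since $\ip{y_n}{a'}=1$, we have $b^+=\varrho a'-s_n/\varrho$. Hence $\norm{b^++z^+}_{t+1}\leq\frac15+O(\theta^2)$ and $\norm{v^+-z^+}_{t+1}=O(\theta^2)$, which proves (I3).

For (I2), we have $\norm{\pi^+-p^+}_{t+1}\leq162+O(\theta^2)$ and $\norm{\sh^+}_{t+1}\leq2+O(\theta^2)$. Finally,
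\begin{equation*}
y_n=(\pi'-p)-(\pi-p)+\varrho h_1^{(t+1)}-h_n-\beta\pi'+O(\theta^2).
\end{equation*}
By \eqref{eq:a}, the last bound in (I2) holds with $C_0=250+\norm{h_1}+\norm{h_n}+5C_1$. This completes the induction.

\subsection{Fitting a function}
\label{app:fit}
Keep $w_0,w_1,w_2$ and the points $x_1,\dots,x_n,x_*$ of the first $\lceil T/m\rceil$ cycles. These points and their gradients lie in a space of dimension $2\lceil T/m\rceil+3$. Add the origin, with value and gradient zero.

We give the first point of each cycle the value $F_0$, in the units of that cycle. The value thus falls by $(1-\varrho^2)F_0=\delta^2$ over a cycle. We let it fall by $\ip{s_*}{y_*}/2=O(\theta^2\delta^2)$ over the short step, and divide the rest equally among the long steps. Each long step then lowers the value by at least $\delta^2/(2n)$. We give $w_0$ the value $\frac32F_0$ and $w_2$ the value $\frac54F_0$. The value at $w_1$ is determined by the same rule for short steps.

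For two points with data $(x,g,f)$ and $(x',g',f')$, we will verify that
\begin{equation}
\label{eq:goal}
D(x',x):=f'-f-\ip g{x'-x}\geq\mu\norm{x'-x}^2+\frac2L\norm{g'-g}^2.
\end{equation}
We first collect three facts about the points of the cycles. We say that $x_k$ is at \emph{vertex} $k$ of its cycle, and that $x_*$ is also at vertex $n$.

\paragraph{Values.}
By (I3), (I4) and \eqref{eq:pairing}, $F(x_1)=F_0+O(\theta)$. Every step $s$ has $\xi(s)=O(\theta)$. In the units of its cycle, every point therefore satisfies
\begin{equation}
\label{eq:values}
f=F(x)+O(\theta).
\end{equation}

\paragraph{Gradients.}
For a point at vertex $k$ of cycle $t$, let
\begin{equation*}
U=h_k^{(t)}+u^{(t-1)}+40\sigma_n^{(t-2)}\quad(t\geq2),\qquad U=h_k^{(1)}-\sigma_n^{(0)}\quad(t=1).
\end{equation*}
The definitions of the gradients give
\begin{equation}
\label{eq:gradients}
g=(1+\beta')\,\delta^2x+U+E_1+E_2.
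\end{equation}
Here $0\leq\beta'=O(\delta)$, the vector $E_1$ lies in the sum of the planes $\Pi_j$ with $t-2\leq j\leq t$, and $\norm{E_1}=O(\theta)$, $\norm{E_2}=O(\delta^2)$. In particular, $\norm{g-\delta^2x}=O(1)$.

\paragraph{Positions.}
By \eqref{eq:long} and (I3), long step $k$ of cycle $t$ is within $O(\theta)$, in $\norm\cdot_t$, of
\begin{equation}
\label{eq:ideal}
\sigma_k^{(t)}-\ip{h_1}{\sigma_k}\sigma_n^{(t-1)},
\end{equation}
where the second term is omitted for $t=1$. For a point $x$, let $X$ be the sum of the vectors \eqref{eq:ideal} over all preceding long steps. In the plane $\Pi_j$ with $j\geq1$, the vector $X$ moves by $\sigma_1,\dots,\sigma_n$ during cycle $j$. It moves by nonnegative multiples of $\sigma_n$ during cycle $j+1$, and then stays fixed.

Let $N=\theta^{-1}\delta^{-5}$. Across $N+3$ consecutive cycles, the units change by a factor $1+O(N\delta^6)=1+O(\theta)$. The same is true of the product of the factors $1+\delta^4\xi_t$ in \eqref{eq:shift}. Indeed, $\xi_t=F(x_{n+1})-F(x_1)+O(\delta^2)$ by \eqref{eq:pairing}. By \eqref{eq:values}, the sum of the $\xi_t$ therefore telescopes to $O(1+N\delta^2)$, while $\sum_t(\delta^4\xi_t)^2=O(N\delta^8)$.

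The error in \eqref{eq:ideal} contributes $O(2^{j-t}\theta)$ to the plane $\Pi_j$, which is summable over $t$. Unrolling \eqref{eq:shift}, we conclude that for a point $x$ of cycle $t$,
\begin{equation}
\label{eq:positions}
\norm{\operatorname{proj}_{\Pi_j}(x-X)}=O(\theta)\qquad\text{for all }j\geq t-N-2.
\end{equation}

We also need a bound in $\Pi_0$ for all times, in the original units. The coordinate along $e$ changes only through the factors $1+\delta^4\xi_t$. It starts at $\delta^{-3}$ and never exceeds $2\delta^{-3}$. So the product of the factors over cycles $t'+1,\dots,t$ is at most $2(1+O(\delta^4))^{t'}$. Cycle $t'$ contributes $O(2^{-t'})$ to $\Pi_0$. Hence, at every point of every cycle,
\begin{equation}
\label{eq:plane0}
\norm{\operatorname{proj}_{\Pi_0}x}+\norm{\operatorname{proj}_{\Pi_0}g}=O(1).
\end{equation}

\paragraph{Verification of \eqref{eq:goal}.}
In Cases 2 to 4, each point either belongs to a cycle or is the origin, and we use the units of the earlier cycle. Since $\norm{g'-g}\leq\delta^2\norm{x'-x}+O(1)$, it suffices in these cases to prove
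\begin{equation}
\label{eq:enough}
D(x',x)\geq2\theta\delta^2\big(\norm{x'-x}^2+1\big).
\end{equation}
By \eqref{eq:values},
\begin{equation}
\label{eq:D}
D(x',x)=\tfrac12\delta^2\norm{x'-x}^2-\ip{g-\delta^2x}{x'-x}+O(\theta).
\end{equation}

\medskip\noindent\textbf{Case 1: the two ends of a short step.}
The pair has the form $\beta(\theta^2a,\pi)$ with $\ip\pi a=1$, $\norm a=O(1)$ and $\norm\pi=O(1/\delta)$. In both orders, $D=\beta^2\theta^2/2$. The right side of \eqref{eq:goal} is $O(\beta^2\theta^3)$, so the inequality holds.

\medskip\noindent\textbf{Case 2: the cycles are more than $N$ apart, or one point is the origin.}
Comparing the norms of the two points gives
\begin{equation*}
\norm{x'-x}\geq(1-\varrho^N)\delta^{-3}-O(1)\geq\frac1{2\theta\delta^2}.
\end{equation*}
Since $\norm{g-\delta^2x}=O(1)$, equation \eqref{eq:D} gives $D\geq\frac14\delta^2\norm{x'-x}^2$. This implies \eqref{eq:enough}.

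\medskip\noindent\textbf{Case 3: the cycles $t,t'$ are at most $N$ apart, and $M:=\ip U{X-X'}>0$.}
For every $j$ strictly between $t$ and $t'$, \eqref{eq:signs} and \eqref{eq:positions} give $|\ip{u^{(j)}}{x'-x}|\geq\ip u{\sigma_1}-O(\theta)\geq\frac12$. Hence $|t-t'|\leq4\norm{x'-x}^2+1$. We bound the terms in \eqref{eq:gradients} separately:
\begin{align*}
\ip{U+E_1}{x'-x}&=-M+O(\theta),\\
\ip{E_2}{x'-x}&\leq\tfrac18\delta^2\norm{x'-x}^2+O(\delta^2),\\
\beta'\ip{\delta^2x}{x'-x}&\leq\beta'\big(F(x')-F(x)\big)\leq O(\delta)\big(1+\delta^2|t-t'|\big)\leq\tfrac18\delta^2\norm{x'-x}^2+O(\delta).
\end{align*}
The first line uses \eqref{eq:positions}. The third uses the convexity of $F$ and \eqref{eq:values}. Substituting into \eqref{eq:D},
\begin{equation*}
D(x',x)\geq\tfrac14\delta^2\norm{x'-x}^2+M-O(\theta).
\end{equation*}
The number $M$ belongs to a finite set that depends only on the polygon. So \eqref{eq:enough} holds for small $\theta$.

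\medskip\noindent\textbf{Case 4: the remaining points of the cycles.}
Let $x$ be at vertex $k$ of cycle $t$. We use \eqref{eq:signs} to list the cases in which $M$ can fail to be positive.

If $x'$ is at a later vertex, the plane $\Pi_t$ contributes at least $\Delta_k$ to $M$, and the other two planes contribute zero. If $x'$ is at an earlier vertex, all three planes contribute nonnegative amounts. The total is positive if the path from $x'$ to $x$ contains step $k-2$ of cycle $t$, or step $n-1$ of cycle $t-1$. Apart from Case 1, this leaves two possibilities: $x'$ is at the preceding vertex, or $k=2$ and $x'$ is at vertex $n$ of cycle $t-1$.

In both, we claim that $\ip gs\geq0$ for every step $s$ between $x'$ and $x$. The inner product is zero for the step that ends at $x$. The other steps are covered as follows.
\begin{itemize}
\item If $k\in\{1,2\}$, then $g\in\pi+\Pi$. By (I1), $g$ is orthogonal to the last step of cycle $t-1$, and has a positive inner product with the short step of that cycle.
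\item If $x=x_*$, then $\ip{g_*}{s_{n-1}}=\beta\ip{\pi'}{s_{n-1}}\geq\beta\big(\ip u{\sigma_{n-1}}-O(\theta)\big)>0$, by \eqref{eq:signs} and \eqref{eq:ideal}.
\end{itemize}
The path contains a long step, so $D\geq f'-f\geq\varrho^2\delta^2/(2n)$. Since $\norm{x'-x}=O(1)$, this implies \eqref{eq:enough}.

\medskip\noindent\textbf{Case 5: one of the points is $w_0$, $w_1$ or $w_2$.}
We use the original units, in which $\Gamma^2=8F_0$. The pair $\{w_1,w_2\}$ is covered by Case 1. All points have norm $O(\delta^{-3})$ and all gradients have norm $O(\Gamma)$. The right side of \eqref{eq:goal} is thus $O(\theta F_0)$, and it suffices to show that $D\geq F_0/8$. All values lie in $[0,\frac32F_0]$.
\begin{itemize}
\item Let $x=w_0$. Then $g\in\Pi_0$, $\norm g=O(\Gamma\delta)$ and $-\ip g{w_1-w_0}\geq\Gamma^2$. By \eqref{eq:plane0}, the projection of $x'-w_1$ on $\Pi_0$ has norm $O(\Gamma)$. Hence $D\geq(1-O(\delta))\Gamma^2-\frac32F_0$.
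\item Let $x\in\{w_1,w_2\}$ and $x'=w_0$. Then $\ip g{x-w_0}\geq0$, so $D\geq(\frac14-O(\delta^2))F_0$.
\item Let $x\in\{w_1,w_2\}$, and let $x'$ be the origin or a point of a cycle. Then $-\ip g{w_3-x}\geq\Gamma^2$. Also $\ip g{x'-w_3}\leq O(\Gamma)$, by \eqref{eq:plane0} and $\ip e{x'}\leq\delta^{-3}+O(1)$. Hence $D\geq\Gamma^2-O(\Gamma)-\frac32F_0$.
\item Let $x$ be the origin or a point of a cycle, and let $x'\in\{w_0,w_1,w_2\}$. The earlier cases give $D(w_3,x)\geq0$. By \eqref{eq:plane0} and $\norm g=O(1/\delta)$, the inner product of $g$ with each initial step is $O(\Gamma/\delta)=O(\delta F_0)$. Hence
\begin{equation*}
D(x',x)=D(w_3,x)+f'-F_0+\ip g{w_3-x'}\geq\big(\tfrac14-O(\delta)\big)F_0.
\end{equation*}
\end{itemize}

\paragraph{Conclusion of the proof.}
Fix $\theta$ small enough for all the estimates above. By \eqref{eq:goal} and Proposition~\ref{prop:fit}, the data are fitted by an infinitely differentiable function that is $\mu/2$-strongly-convex and $2L$-smooth. Its minimizer is the origin and its minimum is zero. The ratio of its two constants is $4\theta^{-4}\delta^{-4}$, which can be made equal to any $\kappa\geq\kappa_m:=4\theta^{-12}$ by the choice of $\delta\leq\theta^2$.

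We have $f(w_0)=\frac32F_0$ and $f(w_1),f(w_2)\geq F_0$. For $3\leq k\leq T$, the iterate $w_k$ lies in a cycle $t\leq k$, so $f(w_k)\geq\varrho^{2k}F_0$. Since $\varrho^2=1-2\delta^6=1-16\theta^{-6}\kappa^{-3/2}$, the theorem holds with $C_m=16\theta^{-6}$.\qed

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}
\begin{proof}
We use the notation of Appendix~\ref{app:upper}, including the convention $\gamma_0=1/L_{T-1}$. Let $k\geq1$, and write $(\sh,\yh)$ for the stored normalized pair. Since $g_k\perp\sh$,
\begin{equation*}
\B_kg_k=\gamma_k\big(g_k-\ip\yh{g_k}\sh\big),\qquad\ip{g_k}{\B_kg_k}=\gamma_k\norm{g_k}^2.
\end{equation*}
The component of $\yh$ orthogonal to $\sh$ has squared norm $\norm\yh^2-\norm\sh^{-2}$. Therefore
\begin{equation*}
\norm{\B_kg_k}^2\leq\gamma_k^2\norm\sh^2\norm\yh^2\norm{g_k}^2=\norm{\sh_{k-1}}^2\ip{g_k}{\B_kg_k}.
\end{equation*}
It follows that
\begin{equation*}
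\psi_k=\norm{\sh_k}^2\frac{\ip{g_k}{\B_kg_k}}{\norm{\B_kg_k}^2}\geq\frac{\norm{\sh_k}^2}{\norm{\sh_{k-1}}^2}.
\end{equation*}
As $\psi_0=L_{T-1}\norm{\sh_0}^2$, the product telescopes to $\prod_{k<T}\psi_k\geq\norm{\yh_{T-1}}^2\norm{\sh_{T-1}}^2\geq1$. By \eqref{eq:psi} and \eqref{eq:exact}, for every $k\geq0$,
\begin{equation*}
f(w_k)-f(w_{k+1})\geq\frac{L_k}{2L}\ip{g_k}{\sh_k}^2=\frac{L_k\gamma_k\psi_k}{2L}\norm{g_k}^2.
\end{equation*}
Thus $R_k\geq L_k\gamma_k\psi_k/\kappa$. Since $\prod_{k<T}L_k\gamma_k=1$, the result follows from \eqref{eq:amgm}.
\end{proof}

\section{Common Results}
\label{app:common}
\begin{lemma}[Determinant inequality]
\label{lem:det}
In the notation of Appendix~\ref{app:upper}, for any positive scalings $\gamma_k$ and every $\Lambda>0$,
\begin{equation*}
\prod_{k<T}3\Big(1+\frac{L_k}\Lambda\Big)\big(1+(m+1)\Lambda\gamma_k\big)\,\psi_k\geq1.
\end{equation*}
\end{lemma}
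\begin{proof}
Fix $k$, and run the two-loop recursion for $\B_k$ on the vector $\B_k^{-1}\sh_k$, using the normalized pairs. Let $\alpha_{jk}$ and $q_k$ be the outputs of the first loop, with $\alpha_{jk}=0$ if pair $j$ is not in memory. By \eqref{eq:energy},
\begin{equation}
\label{eq:psi-split}
\psi_k=\gamma_k\norm{q_k}^2+\sum_j\alpha_{jk}^2.
\end{equation}
The second loop starts at $\gamma_kq_k$ and ends at $\sh_k$. Write $-Z_{jk}\sh_j$ for the vector that it adds at pair $j$. Set $Z_{kk}=1$, and set the other entries of column $k$ to zero. Then $\sum_iZ_{ik}\sh_i=\gamma_kq_k$. Just after pair $j$, the loop holds the vector $\gamma_kq_k-\sum_{i\leq j}Z_{ik}\sh_i$, whose inner product with $\yh_j$ is $\alpha_{jk}$. For $0\leq j,k<T$, we therefore have
\begin{equation*}
M_{jk}:=\sum_{i\leq j}\ip{\yh_j}{\sh_i}Z_{ik}=
\begin{cases}
0&\text{if }j<k-m,\\
\gamma_k\ip{\yh_j}{q_k}-\alpha_{jk}&\text{if }j\geq k-m.
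\end{cases}
\end{equation*}
The matrix $M$ is the product of a unit lower triangular matrix and the unit upper triangular matrix $Z$. Hence $\det M=1$.

Let $\omega^2=m/(m+1)$ and $M'_{jk}=\omega^{j-k}M_{jk}/\sqrt{1+L_j/\Lambda}$. The powers of $\omega$ do not affect the determinant, so $(\det M')^2=\prod_j(1+L_j/\Lambda)^{-1}$. For $j\geq k-m$,
\begin{equation*}
\omega^{2(j-k)}\leq3,\qquad\sum_{j\geq k-m}\omega^{2(j-k)}\leq3(m+1),\qquad\frac{\norm{\yh_j}^2}{1+L_j/\Lambda}\leq\Lambda.
\end{equation*}
By the triangle inequality, Cauchy--Schwarz and \eqref{eq:psi-split}, column $k$ of $M'$ has squared norm at most
\begin{equation*}
3\bigg(\sqrt{(m+1)\Lambda}\,\gamma_k\norm{q_k}+\Big(\sum_j\alpha_{jk}^2\Big)^{1/2}\bigg)^2\leq3\big(1+(m+1)\Lambda\gamma_k\big)\psi_k.
\end{equation*}
Hadamard's inequality bounds $(\det M')^2$ by the product of these squared norms, which proves the lemma.
\end{proof}

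\begin{proposition}
\label{prop:fit}
Let $L\geq3\mu>0$, and suppose that finitely many triples $(x,g,f)$ satisfy \eqref{eq:goal} for all ordered pairs. Then there is an infinitely differentiable, $\mu/2$-strongly-convex and $2L$-smooth function with these values and gradients.
\end{proposition}
\begin{proof}
\citet[Theorem 4]{taylor2017} show that a $\mu$-strongly-convex and $L$-smooth function with the given values and gradients exists if and only if all ordered pairs satisfy
\begin{equation*}
D(x',x)\geq\frac\mu2\norm{x'-x}^2+\frac{\norm{g'-g-\mu(x'-x)}^2}{2(L-\mu)}.
\end{equation*}
For $L\geq3\mu$, the right side is at most that of \eqref{eq:goal}, so such a function exists.

Convolve it with a smooth, compactly supported probability density. This preserves both constants. As the support shrinks, the errors in the values and gradients at the given points tend to zero. Correct these errors by adding affine functions multiplied by fixed smooth cutoffs, which have disjoint supports and equal one near the points. The Hessian of the correction tends to zero uniformly, so its norm is at most $\mu/2$ once the support is small enough.
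\end{proof}

\end{document}
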